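\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\R}{{\mathbb R}}
\newcommand{\ba}{{\bf a}}
\newcommand{\be}{{\bf e}}
\newcommand{\br}{{\bf r}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bE}{{\bf E}}
\newcommand{\one}{{\bf 1}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\vin}{{\bf v}_{\mathrm{in}}}
\newcommand{\vout}{{\bf v}_{\mathrm{out}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\oc}{oc}

\allowdisplaybreaks

\title{Vertex Weights with Prescribed Occupation Times: Reinforced Walks and Partial Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A random walker crosses a finite graph from an ``in'' vertex to an ``out'' vertex, choosing among neighbors in proportion to their weights. Which mean occupation times can be produced by adjusting the weights? Cooper conjectured that they form the relative interior of the convex hull of the visit counts of all in--out walks, and proved this for a class of graphs containing trees and complete graphs. We prove it for all graphs, directed or not, and show that it does not depend on the Markov property. In particular, it holds if the weight of each move is multiplied by $(1+\kappa)^\alpha$, where $\kappa$ counts earlier arrivals at its endpoint and $\alpha<1$, and also by any function of the past that is bounded away from $0$ and $\infty$. For every $\alpha\geq1$ there is a walk of this form for which it fails. For the memoryless walker we also treat partial data. When occupation times are known only on a set $S$ and weights are known only outside $S$, we characterize the sets $S$ for which the missing weights are determined, and for these sets we give an iteration that converges geometrically whenever a solution exists.
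\end{abstract}

\section{Introduction}

Suppose that many subjects attempt the same task, and that we record how often, on average, they pass through each intermediate state. Cooper \cite{C} proposed using these counts to infer how highly the subjects value each state. In his model the states are the vertices of a graph $G$ and the values are positive weights $\rho(v)$. A subject is a random walk from $\vin$ to $\vout$ that selects each successive vertex with probability proportional to its weight. The basic question is which vectors of mean counts the model can reproduce. Any such vector lies in $\Psi_G$, the relative interior of the convex hull of the count vectors of individual walks. Cooper conjectured that all of $\Psi_G$ is attained. His main result establishes this for a class of graphs that contains the trees and the complete graphs.

The model assumes that subjects forget their past and that every state is monitored. It is easy to think of situations in which these assumptions fail:
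\begin{enumerate}
\item A person working on a puzzle grows reluctant to return to positions that have already been tried many times.
\item An animal in a maze forms habits, so that each use of a corridor makes its next use more likely.
\item The counts are pooled from novices and experts, who respond to the same values with different sensitivities.
\item A web site adds some new pages of unknown appeal, and records traffic on those pages only.
\end{enumerate}

For memoryless walks with complete data, a good deal is now known. Kumar, Tomkins, Vassilvitskii and Vee \cite{KTVV} solved the analogous problem for the stationary distribution of a Markov chain whose transition probabilities are proportional to increasing functions of vertex scores. Maystre and Grossglauser \cite{MG} recast the problem as maximum likelihood estimation from vertex traffic, and Qu, Galichon, Gao and Ugander \cite{QGGU} identified it with matrix scaling. Indeed, once Lemma \ref{lem:flows} below is in hand, Cooper's conjecture in its original form can be deduced from Menon's scaling theorem \cite{Me}, and we do not regard that case as the new part of this paper. More recently, Bolzern, Colaneri and De Nicolao \cite{BCD} considered partially prescribed stationary distributions. They select a chain by maximizing entropy, rather than by holding some of the weights fixed. For walks with memory (see \cite{P} for a survey), Doshi, Hu and Eun \cite{DHE} designed self-repelling versions of reversible chains whose visit frequencies converge to a given target. Their result concerns the infinite-time limit, whereas we prescribe the exact expected counts of a stopped walk.

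The reduction to matrix scaling needs the expected number of steps from $x$ to $y$ to factor as a function of $x$ times a function of $y$, and it needs all row and column sums to be known. Memory destroys the first property and partial data the second. Our main result, Theorem \ref{thm:main}, is that the answer $\Psi_G$ nevertheless survives the introduction of memory. Every point of $\Psi_G$ is attained provided that the expected step counts depend continuously on the weights and that, as the weights degenerate, only a vanishing fraction of steps pass over a far heavier neighbor. We verify these conditions for a large class of self-interacting walks (Theorem \ref{thm:interacting}), in which the accumulated bias is unbounded and can overwhelm any fixed weights. For power-law reinforcement or repulsion, modified by a bounded history-dependent factor, the conclusion holds throughout the class exactly when the exponent is less than $1$ (Theorem \ref{thm:threshold}).

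The next section sets up the model. Section 3 treats the memoryless walker when times are known on a set $S$ and weights are known elsewhere. It gives an exact criterion for the remaining weights to be determined, which for undirected graphs is a parity condition, and an algorithm that finds them. Section 4 uses that analysis as the starting point of a homotopy and proves the existence theorems. We end with some open problems.

\section{The Model}

Let $G=(V,E)$ be a finite directed graph with distinct vertices $\vin$ and $\vout$, and with no arc leaving $\vout$. Write $U=V\setminus\{\vout\}$, let $N(x)$ be the set of out-neighbors of $x$, and let $\be$ be the indicator function of $\vin$. Functions on vertices are treated as row vectors, and $\chi(\cdot)$ is the indicator of an event. A walk from $\vin$ to $\vout$ is {\it proper}. We assume that every vertex lies on a proper walk, discarding any that do not.

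By the {\it undirected case} we mean the setting of \cite{C}. There one starts with a connected simple graph that remains connected when $\vout$ is deleted, replaces each edge by two opposite arcs, and removes the arcs leaving $\vout$.

The {\it trace} $\tr_\omega\in\R^V$ of a proper walk $\omega$ records how many times $\omega$ visits each vertex. Let $\Psi_G$ be the relative interior of the convex hull of all traces. A {\it weighting} is any function $\rho:V\to(0,\infty)$. A {\it walker} is a rule that assigns to each weighting a probability distribution on proper walks, under which the length $T$ has finite mean. We write $\tau_\rho$ for the expected trace and $F_\rho(x,y)$ for the expected number of steps from $x$ to $y$, so that $\|F_\rho\|_1=\bE T$. The equation $\tau_\rho=\br$ is {\it solvable} if some weighting satisfies it.

Cooper's walker, which we call {\it standard}, is the Markov chain with
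$$
P(x,y)=\frac{\rho(y)}{\sum_{z\in N(x)}\rho(z)}\qquad(y\in N(x)).
$$
We denote its expected counts by $\tau^0_\rho$ and $F^0_\rho$. For this or any other transition matrix that is positive exactly on $E$, the vertex $\vout$ is reached almost surely from everywhere. Hence every principal submatrix indexed by a subset of $U$ has spectral radius less than $1$, and the expected trace restricted to $U$ is the unique solution of
\begin{equation}\label{eq:balance}
\bu(y)=\be(y)+\sum_{x\in U}\bu(x)P(x,y)\qquad(y\in U).
\end{equation}

For $F:E\to[0,\infty)$, define the {\it occupation vector} by $\oc F(y)=\be(y)+\sum_xF(x,y)$. Call $F$ a {\it flow} if $\sum_yF(x,y)=\oc F(x)$ for all $x\in U$. A flow satisfies $\|F\|_1=\sum_{x\in U}\oc F(x)$ and $\oc F(\vout)=1$. The step counts of a proper walk form a flow whose occupation vector is its trace. So for any walker, $F_\rho$ is a flow and $\oc F_\rho=\tau_\rho$. The following lemma rests on the familiar fact that expected step counts can be reproduced by a memoryless rule (cf.\ \cite{DS}).

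\begin{lemma}\label{lem:flows}
$\Psi_G$ is the set of occupation vectors of flows that are positive on every arc.
\end{lemma}
\begin{proof}
Let $\cF$ be the polyhedron of flows. Since $F^0_\rho$ is positive, the positive flows form the relative interior of $\cF$ and are dense in it. The convex set $\oc\cF$ contains every trace. Conversely, if $F$ is a positive flow, then $\oc F$ solves (\ref{eq:balance}) for the transition matrix $F(x,y)/\oc F(x)$. It is therefore an expected trace, and lies in the closed convex hull of the traces. Thus $\oc\cF$ and the convex hull of the traces have the same closure, hence the same relative interior. Finally, affine maps commute with taking relative interiors of convex sets \cite[Theorems 6.3 and 6.6]{R}.
\end{proof}

Suppose that a sequence of weightings $\rho_j$ converges coordinatewise in $[0,\infty]$. Define the {\it level} $\ell(v)$ to be $-1$, $0$ or $1$ according as $\lim\rho_j(v)$ is zero, positive and finite, or infinite. We call a walker {\it attentive} if
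\begin{enumerate}
\item[(A1)] $F_\rho$ is a continuous function of $\rho$; and
\item[(A2)] along every such sequence, $F_{\rho_j}(x,y)/\|F_{\rho_j}\|_1\to0$ whenever $y,z\in N(x)$ and $\ell(y)<\ell(z)$.
\end{enumerate}
Neither monotonicity in $\rho$ nor any bound on individual conditional probabilities is required. The standard walker is attentive, because $F^0_\rho(x,y)/\|F^0_\rho\|_1\leq P(x,y)\leq\rho(y)/\rho(z)$. Any fixed finite mixture of attentive walkers is attentive as well.

\section{Numerical Solution}

This section concerns the standard walker. Fix a nonempty set $S\subseteq U$, put $W=U\setminus S$, and fix the weights outside $S$. Write $\rho(v)=e^{\theta(v)}$ for $v\in S$, and define
$$
\sigma:\R^S\to\R^S,\qquad\sigma(\theta)=\tau^0_\rho|_S.
$$
Given $\br\in(0,\infty)^S$, we wish to solve $\sigma(\theta)=\br$. We use the following algorithm.
\begin{enumerate}
\item Set $\eta=(1+\|\br\|_1)^{-1}$ and choose any $\theta\in\R^S$.
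\item Put $\bu=\br$ on $S$, and determine $\bu$ on $W$ from the equations (\ref{eq:balance}) with $y\in W$.
\item For $w\in S$, compute $D(w)=\be(w)+\sum_{x\in U}\bu(x)P(x,w)$.
\item Replace $\theta$ by $\Upsilon(\theta)=\theta+\eta(\br-D)$ and return to step 2.
\end{enumerate}
Since (\ref{eq:balance}) has a unique solution, the vector $D=D(\theta,\br)$ equals $\br$ exactly when $\sigma(\theta)=\br$. So the solutions are the fixed points of $\Upsilon$. We will show that raising one weight cannot raise $D$ at any other vertex. In the language of economics, $D$ is then a demand system for substitutes and step 4 is a price adjustment process. The principle that substitution together with connectivity gives invertibility is that of Berry, Gandhi and Haile \cite{BGH}.

Call two distinct vertices {\it rivals} if some $N(x)$ contains both. Define a directed graph $\Gamma_S$ on $V$ by drawing arcs from each $v\in S$ to its rivals, and from each $v\in W$ to the members of $N(v)$. A nonempty subset of $U$ is {\it closed} if no arc of $\Gamma_S$ leaves it. Let $k(S)$ be the number of minimal closed sets. Thus $k(S)=0$ if and only if $\vout$ can be reached from every vertex in $\Gamma_S$.

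\begin{lemma}\label{lem:derivative}
We have $D(\theta,\br)=\nu+\br Q$, where $\nu$ and $Q$ depend only on $\theta$ and $I-Q$ is invertible. Let $B(v,w)=\partial D(w)/\partial\theta(v)$, let $A=I-\eta B$, and put $A(v,\vout)=1-\sum_{w\in S}A(v,w)$. Then $A$ gives the transition probabilities of a Markov chain on $S\cup\{\vout\}$ absorbed at $\vout$. For $w\neq v$, we have $A(v,w)>0$ if and only if $\Gamma_S$ contains a walk from $v$ to $w$ whose interior vertices lie in $W$.
\end{lemma}
\begin{proof}
Let $\pi(y,w)$ be the probability that the standard walk started at $y$ first meets $S\cup\{\vout\}$ at $w$, with time $0$ included. Let $\ba\in\R^V$, and let $\bz\in\R^W$ solve $\bz(y)=\ba(y)+\sum_{x\in W}\bz(x)P(x,y)$ for $y\in W$. Expanding $\bz$ as a geometric series gives
\begin{equation}\label{eq:eliminate}
\ba(w)+\sum_{x\in W}\bz(x)P(x,w)=\sum_{y\in V}\ba(y)\pi(y,w)\qquad(w\in S).
\end{equation}

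First take $\ba=\be+\sum_{v\in S}\br(v)P(v,\cdot)$, so that $\bz=\bu|_W$. The series shows that $\bu>0$, because every vertex is reachable from $\vin$. By (\ref{eq:eliminate}), $D=\nu+\br Q$ with $\nu(w)=\pi(\vin,w)$ and $Q(v,w)=\sum_yP(v,y)\pi(y,w)$. The matrix $Q$ describes successive visits to $S$, which are almost surely finite in number. Hence $I-Q$ is invertible. Also $D(w)\leq1+\|\br\|_1$.

Next fix $v\in S$. For $y\neq v$ put
$$
h(v,y)=\sum_{x\in U}\bu(x)P(x,v)P(x,y),
$$
which is positive if $v$ and $y$ are rivals and zero otherwise. Let $\ba(y)=\sum_{x\in U}\bu(x)\,\partial P(x,y)/\partial\theta(v)$. Since
$$
\frac{\partial P(x,y)}{\partial\theta(v)}=P(x,v)\big(\chi(y=v)-P(x,y)\big),
$$
we have $\ba(y)=-h(v,y)$ for $y\neq v$, and $\ba(v)=\sum_{y\neq v}h(v,y)$. Differentiate steps 2 and 3, and apply (\ref{eq:eliminate}) with $\bz=\partial(\bu|_W)/\partial\theta(v)$. The result is
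$$
B(v,w)=\sum_{y\neq v}h(v,y)\big(\chi(w=v)-\pi(y,w)\big).
$$
Now $B(v,v)\leq\sum_{y\neq v}h(v,y)\leq D(v)\leq1/\eta$, so $A(v,v)\geq0$. For every other $w\in S\cup\{\vout\}$,
$$
A(v,w)=\eta\sum_{y\neq v}h(v,y)\pi(y,w)\geq0.
$$
This is positive exactly when some rival of $v$ either equals $w$, or lies in $W$ and can reach $w$ through $W$.
\end{proof}

\begin{theorem}\label{thm:partial}
For the standard walker, and any fixed weights outside $S$, the following hold.
\begin{enumerate}
\item[(a)] The Jacobian of $\sigma$ has rank $|S|-k(S)$ at every point. In particular, the solutions of $\sigma(\theta)=\br$, if there are any, form a manifold of dimension $k(S)$.
\item[(b)] If $k(S)=0$, then $\sigma$ is a diffeomorphism onto an open subset of $\R^S$. In this case, from any starting point, the algorithm converges geometrically to the solution if there is one, and its iterates are unbounded otherwise.
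\end{enumerate}
\end{theorem}
\begin{proof}
Let $J(v,w)=\partial\sigma(\theta)(w)/\partial\theta(v)$. Differentiating $\sigma(\theta)=D(\theta,\sigma(\theta))$ gives $J(I-Q)=B$, where $B$ is evaluated at $\br=\sigma(\theta)$. So $J$ has the same nullity as the $S\times S$ matrix $I-A$. This nullity is the number of recurrent classes of $A$ inside $S$. By Lemma \ref{lem:derivative}, reachability for $A$ agrees with reachability in $\Gamma_S$ between vertices of $S\cup\{\vout\}$. Moreover, every vertex of $W$ can reach $S\cup\{\vout\}$ in $\Gamma_S$. Hence intersection with $S$ is a bijection from the minimal closed sets to those recurrent classes. This gives the rank, and the constant rank theorem completes (a).

Now let $k(S)=0$ and fix $\br$. For any $\theta$ and $\theta'$,
\begin{equation}\label{eq:contract}
\Upsilon(\theta)-\Upsilon(\theta')=(\theta-\theta')\bar A,
\end{equation}
where $\bar A$ is the average of the $S\times S$ matrix $A$ over the segment joining them. As $\bar A$ is substochastic, $\Upsilon$ does not increase $\ell^1$ distances. On a compact convex set, the positive transition probabilities $A(v,w)$ with $w\neq v$ are bounded below by some $\gamma\in(0,1)$, and their positions do not depend on $\theta$. Every state can reach $\vout$ in at most $|S|$ such transitions. Therefore any product of $|S|$ matrices $\bar A$ arising from segments in this set has all row sums at most $1-\gamma^{|S|}$.

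Applying this to (\ref{eq:contract}) shows that $\Upsilon$ has at most one fixed point. So $\sigma$ is injective, and by (a) it is a diffeomorphism onto an open set. If a fixed point exists, the iterates stay in an $\ell^1$ ball around it, and their distance from it decays geometrically. Conversely, if the iterates are bounded, the same estimate shows that the differences of consecutive iterates decay geometrically. They then converge, and the limit is a fixed point.
\end{proof}

For undirected graphs the criterion becomes a matter of parity.

\begin{prop}\label{prop:parity}
In the undirected case, $k(S)=0$ if the underlying graph has a walk of odd length from $\vout$ to a vertex of $V\setminus S$ (possibly $\vout$ itself) with all interior vertices in $S$. Otherwise $k(S)=1$.
\end{prop}
\begin{proof}
Let $K$ be closed and put $Z=V\setminus K$. The definition of $\Gamma_S$ gives two facts:
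\begin{enumerate}
\item[(i)] a vertex of $K$ that is adjacent to a vertex of $Z$ lies in $S$;
\item[(ii)] if $x\in U$ is adjacent to a vertex of $K\cap S$, then $N(x)\subseteq K$.
\end{enumerate}
So a vertex of $Z\cap U$ with one neighbor in $K$ has all its neighbors in $K$. It follows that a shortest path within $U$ from a vertex of $Z\cap U$ to $K$ has length $1$. Such paths exist because $U$ induces a connected graph. Hence $Z$ is independent, and $K$ contains every neighbor of $\vout$. Distinct minimal closed sets are disjoint, so $k(S)\leq1$.

With $K$ as above, consider a walk $\vout=w_0,w_1,\ldots,w_m$ with $m$ odd and with interior vertices in $S$. If $w_i\in Z$ and $i<m$, then $w_{i+1}\in K\cap S$, by independence and (i). If also $i+2<m$, then $w_{i+2}\in Z$, by (ii) applied to $w_{i+1}$. Inductively $w_{m-1}\in Z$, so $w_m\in S$. Thus a walk as in the statement forces $k(S)=0$.

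Suppose finally that there is no such walk. Let $Z$ be the set of endpoints of walks of even length, zero included, that start at $\vout$ and thereafter stay in $S$. Every vertex adjacent to a member of $Z$ then lies in $S$. Consider an arc of $\Gamma_S$ from $v$ to $z\in Z$. We cannot have $v\in W$, since $v$ would be adjacent to $z$. So $v\in S$, and $v$ and $z$ have a common neighbor, which lies in $S$. This gives $v\in Z$. No neighbor of $\vout$ is in $Z$, because $\vout\notin S$. Hence $V\setminus Z$ is nonempty and closed.
\end{proof}

For instance, if $\vout$ has a neighbor outside $S$, then the times on $S$ always determine the weights on $S$. When $S=U$, the condition says that $G$ is not bipartite, in agreement with the dimension count in \cite{C}.

We return to general $G$ and choose coordinates for the problem with complete data. The connected components of the rivalry relation will be called {\it classes}. (They are the components of the comparison hypergraph of \cite{MG}.) Each $N(x)$ lies within one class, so rescaling $\rho$ on a class does not affect the standard walker. In each class choose a {\it root} whose directed distance to $\vout$ is least. In particular, $\vout$ is a root. Let $S_0$ be the set of vertices that are not roots.

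\begin{lemma}\label{lem:roots}
We have $k(S_0)=0$, and there is an affine map $\Lambda:\R^{S_0}\to\R^V$ such that $\oc F=\Lambda(\oc F|_{S_0})$ for every flow $F$.
\end{lemma}
\begin{proof}
In $\Gamma_{S_0}$, every vertex can reach the root of its class. A root other than $\vout$ has an arc to a vertex nearer to $\vout$, and so can reach a root nearer to $\vout$. Hence $k(S_0)=0$.

Let $\bu=\oc F$. Summing $F$ over the arcs that end in a class $\cC$ gives
$$
\sum_{y\in\cC}(\bu(y)-\be(y))=\sum_{x\in U:\,N(x)\subseteq\cC}\bu(x).
$$
Each $x$ on the right is strictly farther from $\vout$ than the root of $\cC$ is. Taking the roots in order of decreasing distance, we can therefore express their values successively as affine functions of $\bu|_{S_0}$.
\end{proof}

\section{Solution Existence}

We now allow an arbitrary attentive walker. The proof uses the homotopy invariance of the Brouwer degree \cite[Chapter 1]{De}. Combining degree with boundary behavior is a classical method in the theory of economic equilibria (see \cite{Di}); here the boundary behavior is supplied by (A2) and Lemma \ref{lem:flows}.

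\begin{theorem}\label{thm:main}
For every attentive walker on $G$ and every $\br\in\Psi_G$, the equation $\tau_\rho=\br$ is solvable. If, in addition, $F_\rho$ is positive on every arc for every $\rho$, then the equation is solvable if and only if $\br\in\Psi_G$.
\end{theorem}
\begin{proof}
The ``only if'' statement follows from Lemma \ref{lem:flows}. Let $\br\in\Psi_G$. If $S_0$ is empty, then all flows have the same occupation vector by Lemma \ref{lem:roots}, and there is nothing to prove. Otherwise, for $\theta\in\R^{S_0}$, let $\rho$ equal $e^\theta$ on $S_0$ and $1$ on the roots. For $\lambda\in[0,1]$, put
$$
F_{\lambda,\theta}=(1-\lambda)F^0_\rho+\lambda F_\rho,\qquad\br_\lambda=(1-\lambda)\tau^0_{\one}+\lambda\br,
$$
where $\one$ is the weighting identically equal to $1$. Then $F_{\lambda,\theta}$ is a flow, and $\br_\lambda\in\Psi_G$ by convexity. By (A1), the map
$$
H(\lambda,\theta)=(\oc F_{\lambda,\theta}-\br_\lambda)|_{S_0}
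$$
is continuous. By Lemmas \ref{lem:flows} and \ref{lem:roots}, it vanishes exactly when $\oc F_{\lambda,\theta}=\br_\lambda$.

We claim that its zero set is bounded. Suppose instead that $(\lambda_j,\theta_j)$ are zeros with $\|\theta_j\|\to\infty$. The flows $F_j=F_{\lambda_j,\theta_j}$ are bounded, since their occupation vectors are. Pass to a subsequence along which $\lambda_j\to\lambda$, $F_j\to\bar F$, and the weightings $\rho_j$ converge in $[0,\infty]^V$. Then $\bar F$ is a flow with occupation vector $\br_\lambda$. The level function $\ell$ vanishes on the roots but is not identically zero.

For $x\in U$ let $\ell^\ast(x)=\max_{z\in N(x)}\ell(z)$. If $(x,y)$ is an arc with $\ell(y)<\ell^\ast(x)$, then (A2), applied to both walkers, gives $\epsilon_j\to0$ such that
$$
F_j(x,y)\leq\epsilon_j\big((1-\lambda_j)\|F^0_{\rho_j}\|_1+\lambda_j\|F_{\rho_j}\|_1\big)=\epsilon_j\|F_j\|_1.
$$
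Hence $\bar F(x,y)=0$. In other words, $\Delta(\bar F)=0$, where for a flow $F$ we set
\begin{align*}
\Delta(F)&=\sum_{(x,y)\in E}F(x,y)\big(\ell^\ast(x)-\ell(y)\big)\\
&=\sum_{x\in U}\oc F(x)\,\ell^\ast(x)-\sum_{y\in V}\big(\oc F(y)-\be(y)\big)\ell(y).
\end{align*}
The second line depends only on $\oc F$. By Lemma \ref{lem:flows} there is a positive flow $F^+$ with occupation vector $\br_\lambda$, and so $\Delta(F^+)=0$. All terms in the first line are nonnegative, so $\ell(y)=\ell^\ast(x)$ on every arc. Thus $\ell$ is constant on each class. Since it vanishes on the roots, it vanishes everywhere. This contradiction proves the claim.

It follows that, on any sufficiently large ball about the origin, the degree of $H(\lambda,\cdot)$ at $0$ is defined and independent of $\lambda$. By Lemma \ref{lem:roots} and Theorem \ref{thm:partial}, the map $H(0,\cdot)$ vanishes only at $\theta=0$, where its Jacobian is nonsingular. The degree is therefore $\pm1$. So $H(1,\cdot)$ has a zero, which is a solution of $\tau_\rho=\br$.
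\end{proof}

The standard walker gives Conjecture 1 of \cite{C}. We also obtain an answer to the question about local minimizers in the second open problem of that paper.

\begin{cor}\label{cor:cooper}
The equation $\tau^0_\rho=\br$ is solvable if and only if $\br\in\Psi_G$. In that case, among weightings equal to $1$ on the roots, the solution is unique and is the only critical point of $\|\tau^0_\rho-\br\|_2^2$.
\end{cor}
\begin{proof}
The first assertion is a case of Theorem \ref{thm:main}. For the second, we may assume $S_0\neq\emptyset$ and take $S=S_0$. The cost is the composition of the diffeomorphism $\sigma$ with the strictly convex quadratic $\bu\mapsto\|\Lambda(\bu)-\br\|_2^2$, whose only critical point is $\br|_{S_0}$.
\end{proof}

We turn to walkers with memory. Let $\omega=(X_0,\ldots,X_t)$ be a walk from $X_0=\vin$ to $X_t=x\in U$. For $y\in N(x)$, define the {\it frequency}
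$$
f(\omega,y)=\frac{1+|\{i<t:X_i=x,\ X_{i+1}=y\}|}{t+1}\in(0,1].
$$
Consider a process that, after the history $\omega$, steps to $y\in N(x)$ with probability $p(y\,|\,\omega)$ proportional to
$$
g_{xy}(\rho(y))\,b(\omega,y).
$$
Here each $g_{xy}:(0,\infty)\to(0,\infty)$ is continuous, tends to $0$ at $0$, and tends to $\infty$ at $\infty$. The bias $b$ does not depend on $\rho$, but may depend on the whole history. We call the process {\it moderate} if there are nonincreasing functions $\phi,\psi:(0,1]\to(0,\infty)$ such that, for all $\omega$ and $y$,
\begin{equation}\label{eq:moderate}
\frac1{\phi(f(\omega,y))}\leq b(\omega,y)\leq\psi(f(\omega,y)),\qquad\textrm{and}\qquad\int_0^1\phi<\infty.
\end{equation}
No growth condition is imposed on $\psi$. Write $\Phi(s)=\int_0^s\phi$.

Since $\phi$ and $\psi$ may be unbounded, there can be histories after which the walk strongly prefers a light neighbor to a very heavy one. It is not even clear that the hitting time $T$ of $\vout$ is finite. One inequality deals with both difficulties. Fix $m\geq1$ and put $L=\min(T,m)$. Let $M_{xy}$ be the number of steps from $x$ to $y$ among the first $L$ steps, and let $\mu_{xy}=M_{xy}/L$.

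\begin{lemma}\label{lem:exchange}
For a moderate process, let $y,z\in N(x)$ and put $R=g_{xy}(\rho(y))/g_{xz}(\rho(z))$. Then for every $\delta\in(0,1)$,
\begin{align}
\bE M_{xy}&\leq\big(\delta+R\,\psi(\delta)\Phi(1)\big)\,\bE L,\label{eq:first}\\
\tfrac12\bE M_{xy}^2&\leq\delta\,\bE L^2+R\,\psi(\delta)\,\bE\big[L^2\Phi(\mu_{xz})\big].\label{eq:second}
\end{align}
\end{lemma}
\begin{proof}
Let $I_t(y)=\chi(t<L,\ X_t=x,\ X_{t+1}=y)$. When $X_t=x$, abbreviate $f((X_0,\ldots,X_t),y)$ to $f_t(y)$, and use the same notation for $z$. For $q\in\{0,1\}$ we estimate
$$
Y_q=\sum_t(t+1)^qI_t(y).
$$
If the $i$th step from $x$ to $y$ starts at time $t<L$, then $f_t(y)=i/(t+1)\geq i/L$. So at most $\delta L$ of these steps have $f_t(y)\leq\delta$, and they contribute at most $\delta L^{q+1}$ to $Y_q$.

After a history $\omega$ that ends at $x$ and has $f(\omega,y)>\delta$, the bounds (\ref{eq:moderate}) give
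$$
p(y\,|\,\omega)=R\,\frac{b(\omega,y)}{b(\omega,z)}\,p(z\,|\,\omega)\leq R\,\psi(\delta)\,\phi(f(\omega,z))\,p(z\,|\,\omega).
$$
The event $\{t<L\}$ is determined by the history up to time $t$. Conditioning on that history, we see that the expected contribution of the remaining steps to $Y_q$ is at most
$$
R\,\psi(\delta)\,\bE\sum_t(t+1)^q\phi(f_t(z))I_t(z)\leq R\,\psi(\delta)\,\bE\Big[L^q\sum_{i=1}^{M_{xz}}\phi(i/L)\Big].
$$
Because $\phi$ is nonincreasing, the last sum is at most $L\Phi(\mu_{xz})$. Therefore
$$
\bE Y_q\leq\delta\,\bE L^{q+1}+R\,\psi(\delta)\,\bE\big[L^{q+1}\Phi(\mu_{xz})\big].
$$
Both claims follow, since $Y_0=M_{xy}$ and $Y_1\geq1+2+\cdots+M_{xy}$.
\end{proof}

\begin{theorem}\label{thm:interacting}
Every moderate process is an attentive walker, and for it the equation $\tau_\rho=\br$ is solvable if and only if $\br\in\Psi_G$.
\end{theorem}
\begin{proof}
We first show that $\bE T^2$ is bounded when $\rho$ ranges over a compact set of weightings. If not, monotone convergence provides $\rho_j$ in that set and cutoffs $m_j$ for which $\bE L^2\to\infty$. Reweight the law of the $j$th process by the density $L^2/\bE L^2$, and write $\widetilde\bE_j$ for the resulting expectation. Say that a quantity with values in $[0,1]$ is {\it negligible} if it tends to $0$ in probability under these laws. Since $\widetilde\bE_jL^{-2}=1/\bE L^2\to0$, the quantity $1/L$ is negligible.

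Dividing (\ref{eq:second}) by $\bE L^2$ gives, for $y,z\in N(x)$,
$$
\tfrac12\widetilde\bE_j\mu_{xy}^2\leq\delta+R\,\psi(\delta)\,\widetilde\bE_j\Phi(\mu_{xz}).
$$
Here $R$ is bounded in $j$, and $\Phi$ is continuous on $[0,1]$ with $\Phi(0)=0$. Let $j\to\infty$ and then $\delta\to0$. We conclude that if $\mu_{xz}$ is negligible for one $z\in N(x)$, then $\mu_{xy}$ is negligible for all $y\in N(x)$.

Now use induction on the distance from $x\in U$ to $\vout$. Choose $z\in N(x)$ nearer to $\vout$. Every arrival at $z$, except possibly one at time $L$, is followed by a departure from $z$ among the first $L$ steps. Hence
$$
\mu_{xz}\leq\frac1L+\sum_{w\in N(z)}\mu_{zw}.
$$
The sum is empty if $z=\vout$, and is negligible by induction otherwise. So $\mu_{xz}$ is negligible, and with it every $\mu_{xy}$. We have shown that $\mu_{xy}$ is negligible for all arcs $(x,y)$. This is impossible, as these quantities sum to $1$.

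Thus $\bE T^2$ is locally bounded, and in particular the process is a walker. For fixed $m$, the mean $\bE M_{xy}$ is a finite sum of continuous functions of $\rho$. Moreover,
$$
0\leq F_\rho(x,y)-\bE M_{xy}\leq\bE[T\chi(T>m)]\leq\bE T^2/m.
$$
So $F_\rho$ is a locally uniform limit of continuous functions, which proves (A1). Letting $m\to\infty$ in (\ref{eq:first}) gives
$$
\frac{F_\rho(x,y)}{\|F_\rho\|_1}\leq\delta+\psi(\delta)\Phi(1)\,\frac{g_{xy}(\rho(y))}{g_{xz}(\rho(z))}.
$$
Along a sequence of weightings with $\ell(y)<\ell(z)$, the last ratio tends to $0$. As $\delta$ is arbitrary, (A2) follows. Finally, every proper walk has positive probability, so $F_\rho$ is positive on every arc. Theorem \ref{thm:main} now applies.
\end{proof}

For $\alpha\in\R$, call a process {\it $\alpha$-reinforced} if $p(y\,|\,\omega)$ is proportional to
$$
\rho(y)\,(1+\kappa(\omega,y))^\alpha\,c(\omega,y).
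$$
Here $\kappa(\omega,y)$ is the number of earlier steps into $y$, and $c$ is any function, independent of $\rho$, with $C^{-1}\leq c\leq C$ for some constant $C$. Negative exponents describe self-repulsion, and positive exponents describe habit formation.

\begin{theorem}\label{thm:threshold}
If $\alpha<1$, then for every $G$ and every $\alpha$-reinforced process, $\tau_\rho=\br$ is solvable if and only if $\br\in\Psi_G$. If $\alpha\geq1$, there is an $\alpha$-reinforced process on the undirected path with three vertices for which some $\br\in\Psi_G$ is not the vector of expected visit counts under any weighting.
\end{theorem}
\begin{proof}
Let $\alpha<1$. Dividing the weights of all available moves by $(t+1)^\alpha$ does not change the process. So we may take each $g_{xy}$ to be the identity, and
$$
b(\omega,y)=c(\omega,y)\left(\frac{1+\kappa(\omega,y)}{t+1}\right)^\alpha.
$$
The fraction lies between $f(\omega,y)$ and $1$. Hence (\ref{eq:moderate}) holds with $\phi(s)=Cs^{-\max(\alpha,0)}$ and $\psi(s)=Cs^{\min(\alpha,0)}$, and Theorem \ref{thm:interacting} applies.

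Now let $\alpha\geq1$, and take the path $\vout,\vin,a$. In this order of coordinates, $\Psi_G=\{(1,1+s,s):s>0\}$. At the $i$th visit to $\vin$, give the move to $\vout$ the factor $c_i=1+2/\log(i+1)\in[1,4]$. Set all other factors equal to $1$. With $\beta=\rho(a)/\rho(\vout)$, the expected number of visits to $a$ is
$$
\sum_{m\geq1}\ \prod_{i=1}^m\left(1+\frac{c_i}{\beta i^\alpha}\right)^{-1}.
$$
If $\alpha>1$, the products tend to a positive limit, so the sum is infinite for every $\beta$. If $\alpha=1$, we use
$$
\sum_{i\leq m}c_i/i=\log m+2\log\log m+O(1).
$$
For fixed $\beta$, the $m$th product is then of exact order $(m\log^2m)^{-1/\beta}$. So the sum is finite precisely when $\beta\leq1$. It increases with $\beta$, and therefore no finite value exceeding its value at $\beta=1$ is attained.
\end{proof}

The first part of the proof works unchanged if $\kappa$ instead counts earlier uses of the arc $(x,y)$, or of the edge $\{x,y\}$ in either direction. So it covers edge reinforcement too.

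We close by noting that the uniqueness in Corollary \ref{cor:cooper} does not extend to all attentive walkers. Take the star with center $\vin$ and leaves $\vout,a,a'$. Then $S_0=\{a,a'\}$, and we put $\rho(\vout)=1$. Let the first step be standard. At the second and third visits to $\vin$, multiply by $C$ the weight of whichever of $a,a'$ was not chosen first. At later visits, multiply the weight of $\vout$ by $C$. This process is $0$-reinforced. As $C\to\infty$,
$$
(\tau_\rho(a),\tau_\rho(a'))\to\frac{\big(\rho(a)+2\rho(a'),\ 2\rho(a)+\rho(a')\big)}{1+\rho(a)+\rho(a')}
$$
locally uniformly. At $\theta=0$ the limit has value $(1,1)$ and Jacobian determinant $-1/9$, whereas the standard walker has $\sigma(\theta)=(\rho(a),\rho(a'))$. Take $\br=\tau^0_{\one}$ and $C$ large. The map $H(1,\cdot)$ in the proof of Theorem \ref{thm:main} then has degree $-1$ on a small disc about the origin, and degree $+1$ on a large one. So there is a solution inside the small disc and another outside it, and they give different distributions for the first step.

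\section{Open problems}

The arguments above leave several questions unanswered.

\begin{enumerate}
\item Our counterexample at $\alpha=1$ uses a nonconstant factor $c$. Is every point of $\Psi_G$ attained by the linearly reinforced walk with $c\equiv1$?
\item Exponential self-repulsion, with weights $\rho(y)e^{-\kappa(\omega,y)}$, is not covered by Theorem \ref{thm:interacting}. Is the solvable set still $\Psi_G$?
\item For which $\alpha<1$ does the $\alpha$-reinforced walk with $c\equiv1$ have a unique solution, up to rescaling on classes?
\item Theorem \ref{thm:partial} characterizes solvability from partial data through the behavior of an iteration. Is there an explicit description of the image of $\sigma$? Can the weights be approximated in polynomial time?
\item Corollary \ref{cor:cooper} excludes spurious critical points of the least-squares cost, but not the escape of weights to $0$ or $\infty$. Does the steepest descent proposed in \cite{C} always converge when a solution exists?
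\end{enumerate}

\begin{thebibliography}{99}

\bibitem{BGH} S.~Berry, A.~Gandhi and P.~Haile, Connected substitutes and invertibility of demand, {\it Econometrica} {\bf 81} (2013), 2087--2111.

\bibitem{BCD} P.~Bolzern, P.~Colaneri and G.~De Nicolao, Maximum entropy reconstruction of discrete-time Markov chains under partial information, arXiv:2611.02982 (2026).

\bibitem{C} J.~Cooper, Deducing vertex weights from empirical occupation times, arXiv:0905.4391 (2009).

\bibitem{De} K.~Deimling, {\it Nonlinear Functional Analysis}, Springer, 1985.

\bibitem{DS} C.~Derman and R.~E.~Strauch, A note on memoryless rules for controlling sequential control processes, {\it Ann. Math. Statist.} {\bf 37} (1966), 276--278.

\bibitem{Di} E.~Dierker, Two remarks on the number of equilibria of an economy, {\it Econometrica} {\bf 40} (1972), 951--953.

\bibitem{DHE} V.~Doshi, J.~Hu and D.~Y.~Eun, Self-repellent random walks on general graphs -- achieving minimal sampling variance via nonlinear Markov chains, arXiv:2305.05097 (2023).

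\bibitem{KTVV} R.~Kumar, A.~Tomkins, S.~Vassilvitskii and E.~Vee, Inverting a steady-state, {\it Proc. 8th ACM International Conference on Web Search and Data Mining} (2015), 359--368.

\bibitem{MG} L.~Maystre and M.~Grossglauser, ChoiceRank: identifying preferences from node traffic in networks, {\it Proc. 34th International Conference on Machine Learning}, PMLR {\bf 70} (2017), 2354--2362.

\bibitem{Me} M.~V.~Menon, Matrix links, an extremization problem, and the reduction of a non-negative matrix to one with prescribed row and column sums, {\it Canad. J. Math.} {\bf 20} (1968), 225--232.

\bibitem{P} R.~Pemantle, A survey of random processes with reinforcement, {\it Probab. Surv.} {\bf 4} (2007), 1--79.

\bibitem{QGGU} Z.~Qu, A.~Galichon, W.~Gao and J.~Ugander, On Sinkhorn's algorithm and choice modeling, arXiv:2310.00260 (2023).

\bibitem{R} R.~T.~Rockafellar, {\it Convex Analysis}, Princeton University Press, 1970.

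\end{thebibliography}

\end{document}
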